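# Parameter recovery in two-component contamination mixtures: arbitrary shapes and sharp dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent vectors of $\mathbb R^d$ with density $(1-\lambda^\star)\phi+\lambda^\star\phi(\cdot-\mu^\star)$, where $\phi$ is known. We construct estimators of $(\lambda^\star,\mu^\star)$ whose risk bounds hold for every shape $\phi$, for unbounded shifts and in every dimension, with numerical constants and no logarithmic factor. For bounded shifts and regular product shapes of finite variance, matching lower bounds determine the local minimax risks at every value of $(\lambda^\star,\|\mu^\star\|,n,d)$. Gadat, Kahn, Marteau and Maugis-Rabusseau bounded two weighted risks by $C_{\phi,M,d}\log^2 n/n$. Over a Euclidean ball of shifts, their exact minimax orders are $1\wedge(d/n)$ for the shift and $1\wedge(d^{2/3}/n)$ for the proportion.

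**AMS subject classifications:** 62C20, 62F10, 62H30.

**Keywords:** contamination mixture, empirical characteristic function, high dimension, local minimax risk.

## 1. Introduction

The parameters of a finite mixture are harder to estimate than its density, because a component can be rare or close to another one. Rates for the mixing distribution were studied by Chen [5], and the minimax rates in dimension one are due to Heinrich and Kahn [11]. Wu and Yang [20] attain them for Gaussian mixtures by a moment method. General minimum distance methods are developed in [18, 21].

When the dimension grows, sharp results mostly concern Gaussian components. Doss, Wu, Yang and Zhou [7] find the minimax Wasserstein and Hellinger risks for bounded centers, and Bui [2] treats an unknown common covariance. These worst-case rates concern the whole mixing distribution and do not give the sharp risk for an individual weight. Weinberger and Bresler [19] study the unbalanced symmetric Gaussian mixture up to logarithmic factors, mainly with either the weight or the center held fixed.

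This paper deals with the contamination mixture
$$f^\star=f_{\lambda^\star,\mu^\star}=(1-\lambda^\star)\phi+\lambda^\star\phi(\cdot-\mu^\star),\qquad(\lambda^\star,\mu^\star)\in(0,1]\times\mathbb R^d,$$
where $\phi$ is known. Related models with fixed parameters and an unknown symmetric shape are studied in [1, 3]. The sparse Gaussian regime on the line is studied in [4].

The closest work is that of Gadat, Kahn, Marteau and Maugis-Rabusseau [8]. They assume that $\phi$ is square integrable, of class $\mathcal C^3$, and has a suitably integrable Lipschitz envelope. For $\mu^\star\in[-M,M]^d$, their $\mathbb L^2$ estimator satisfies
$$\mathbb E\big[(\lambda^\star)^2\|\mu^\star\|^2\|\hat\mu-\mu^\star\|^2\big]\le C_{\phi,M,d}\frac{\log^2n}{n},\qquad \mathbb E\big[\|\mu^\star\|^4(\hat\lambda-\lambda^\star)^2\big]\le C_{\phi,M,d}\frac{\log^2n}{n}.\tag{1.1}$$
The second bound is proved for $\sqrt n\,\lambda^\star\|\mu^\star\|^2\gg\log n$ and $\lambda^\star$ bounded away from $1$. Their lower bounds have order $1/n$ and do not grow with $d$. Do, Nguyen, Nguyen and Ho [6] extend this analysis to maximum likelihood in general deviated models. Their bounds also have logarithmic factors, a compact parameter set and an unspecified dependence on $d$.

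In fixed dimension and under such assumptions, one can expect standard minimum distance arguments to remove the logarithm. Our aims are to remove the assumptions as well, and to find the exact role of the dimension. Choose the unit of length so that the characteristic function of $\phi$ has modulus at least $1/2$ on the unit ball, which is always possible. Put $r=1\wedge\|\mu^\star\|$. For **every** $\phi$, we prove
$$\mathbb E\big[1\wedge\|\hat\mu_n-\mu^\star\|^2\big]\le\frac{C}{n(\lambda^\star)^2}\Big(d+\frac1{r^2}\Big),\qquad \mathbb E\big[(\hat\lambda_n-\lambda^\star)^2\big]\le\frac{C}{nr^4}\Big(1+\frac{d}{n(\lambda^\star)^2r^2}\Big)^2,\tag{1.2}$$
where $C$ is a numerical constant.

For bounded shifts and regular product shapes of finite variance, including the Gaussian, both bounds are locally optimal whenever they improve on a constant estimator. The minimax risks for the two losses in (1.1) then have the following exact orders.

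| Set of shifts | Loss $\lambda^2\lVert\mu\rVert^2\lVert\hat\mu-\mu\rVert^2$ | Loss $\lVert\mu\rVert^4(\hat\lambda-\lambda)^2$ |
|---|---|---|
| Euclidean ball of radius $M$ | $1\wedge(d/n)$ | $1\wedge(d^{2/3}/n)$ |
| Cube $[-M,M]^d$ | $d^2/n$ | $d^2/n$ |

Section 2 defines the estimators and Section 3 states their rates. Section 4 gives the lower bounds, and Section 5 discusses the methods and their limits. The upper bounds are proved in Section 6. Appendix A collects technical results, which Appendix B uses to prove the lower bounds.

**Notation.** We write $x\cdot y$ and $\|x\|$ for the Euclidean product and norm, $(e_j)$ for the canonical basis, and $\|\cdot\|_F$ for the Frobenius norm. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\operatorname{sinc}x=\sin(x)/x$. The positive constants $c,C$ may change from line to line. They are numerical in Sections 2, 3 and 6. In Section 4 and the appendices they may depend on the density $p$ and the radius $M$ of Assumption $(\mathbf H_P)$, and on nothing else. We write $a\asymp b$ for $cb\le a\le Cb$.

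## 2. A preliminary Fourier identity and the estimators

### 2.1. Statistical setting and scale

The observations are $X_i=\xi_i+Z_i\mu^\star$ for $1\le i\le n$, with $n\ge3$. The $\xi_i$ have density $\phi$, the $Z_i$ are Bernoulli$(\lambda^\star)$, and all are independent. The upper bounds never use the existence of a density, so they hold for any law of $\xi_1$.

Let $\chi(t)=\mathbb Ee^{\mathrm it\cdot\xi_1}$. We call $\sigma>0$ a *scale* of $\phi$ if
$$|\chi(t)|\ge1/2\qquad\text{whenever }\|t\|\le1/\sigma.\tag{2.1}$$
Every law has a scale, because $\chi$ is continuous, and any number larger than a scale is a scale. If $\operatorname{Cov}(\xi_1)\preceq\sigma^2I_d$, then $|\chi(t)|\ge1-\sigma^2\|t\|^2/2$, so $\sigma$ is a scale. Moments are not needed: the spherical Cauchy law has scale $1/\log2$ in every dimension.

We describe the estimators for $\sigma=1$. In general, divide the data by $\sigma$ and multiply the estimated shift by $\sigma$.

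For $\|t\|\le1$, set
$$z(t)=\frac{\mathbb Ee^{\mathrm it\cdot X_1}}{\chi(t)}-1=\lambda^\star(e^{\mathrm it\cdot\mu^\star}-1).$$
Let $w$ be any probability measure on the unit ball, and put $D=\int|e^{\mathrm it\cdot\mu^\star}-1|^2\,w(dt)$. Then
$$\int|z|^2\,dw=(\lambda^\star)^2D,\qquad-2\int\operatorname{Re}z\,dw=\lambda^\star D.\tag{2.2}$$
So $\lambda^\star$ is the ratio of two estimable quantities. The ratio is stable when $D$ is large, and we use part of the sample to choose $w$ accordingly.

### 2.2. Estimation strategy

Take three disjoint blocks of indices $I_1,I_2,I_3$, each of size $m=\lfloor n/3\rfloor$, and put $\delta=m^{-1/2}$.

**Step 1: the frequencies.** Let $K=\lceil\log_2\sqrt d\,\rceil$, and let $G\sim\mathcal N(0,I_d)$ be independent of $\xi\sim\phi$. For $0\le k\le K$, put $\tau_k=2^{k+5}$ and
$$\psi_k(y)=\mathbb E[G\mid\xi/\tau_k+G=y],\qquad h_k(x)=\mathbb E\,\psi_k(x/\tau_k+G).$$
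These are known functions: $-\psi_k$ is the gradient of the log-density of $\xi/\tau_k+G$. The variables $h_k(X_i)$ are almost surely well defined by (6.3) below. Set
$$S_k=m^{-1/2}\sum_{i\in I_1}h_k(X_i),\qquad u_k=S_k/\|S_k\|,$$
with $u_k=0$ if $S_k=0$. When $\phi$ is standard Gaussian, each $u_k$ is the direction of the sample mean.

Given the $u_k$, let $w$ be the law of
$$\frac{V}{2\sqrt d}+\sum_{k=0}^K2^{-k-2}U_ku_k,\tag{2.3}$$
where $V$ is uniform on $[-1,1]^d$, the $U_k$ are uniform on $[-1,1]$, and all are independent. This law is supported in the unit ball.

**Step 2: the proportion.** For $b\in\{2,3\}$, let
$$\hat z_b(t)=\frac1{m\chi(t)}\sum_{i\in I_b}e^{\mathrm it\cdot X_i}-1.$$
Define
$$\hat A=\int|\hat z_2|^2dw,\qquad\hat B=\delta\vee\Big(-2\int\operatorname{Re}\hat z_2\,dw\Big),\qquad\tilde\lambda=\hat A/\hat B,\qquad\hat\lambda_n=1\wedge\tilde\lambda.$$

**Step 3: the shift.** Let $g_x(t)=e^{\mathrm itx}-1$ for $x\in\mathbb R$, and let $\|g\|_*^2=\frac12\int_{-1}^1|g(t)|^2dt$. For each $j\le d$, let $\tilde\mu_j$ minimize
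$$x\longmapsto\big\|\hat z_3(\cdot\,e_j)/\tilde\lambda-g_x\big\|_*$$
over $\mathbb R$, up to an additive error $\delta$. For measurability, take the first suitable rational in a fixed enumeration. If $\tilde\lambda=0$, take $\tilde\mu=0$. Finally, set
$$\hat\mu_n=\tilde\mu\,\mathbf 1\{m\hat A\ge d\}.$$

The procedure uses only $\phi$ and $\sigma$. In particular, it needs no bound on $\mu^\star$.

## 3. Estimation of the parameters $(\lambda^\star,\mu^\star)$

### 3.1. Rates at every parameter

In the next two theorems, $\phi$ is arbitrary, $\sigma$ is any of its scales, $n\ge3$ and $d\ge1$. The parameters $\lambda^\star\in(0,1]$ and $\mu^\star\in\mathbb R^d\setminus\{0\}$ are arbitrary, and $r=1\wedge(\|\mu^\star\|/\sigma)$.

**Theorem 3.1.** *There is a numerical constant $C$ such that*
$$\mathbb E\Big[1\wedge\frac{\|\hat\mu_n-\mu^\star\|^2}{\sigma^2}\Big]\le\frac{C}{n(\lambda^\star)^2}\Big(d+\frac1{r^2}\Big).$$

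The cost of the dimension and the cost of a small shift therefore add up rather than multiply.

The loss has to be truncated when the shift is unbounded. With probability $(1-\lambda^\star)^n$ no observation is contaminated. For $\lambda^\star<1$, the untruncated risk of any estimator is therefore unbounded in $\mu^\star$.

**Theorem 3.2.** *There is a numerical constant $C$ such that*
$$\mathbb E\big[(\hat\lambda_n-\lambda^\star)^2\big]\le\frac Cn+C\min\bigg\{(\lambda^\star)^2,\ \frac1{nr^4}\Big(1+\frac d{n(\lambda^\star)^2r^2}\Big)^2\bigg\}.$$

Suppose that $\lambda^\star$ and $r$ stay fixed. The proportion is then estimated at the parametric rate as long as $d=O(n)$. It is estimated consistently as long as $d=o(n^{3/2})$.

### 3.2. Uniform rates for bounded shifts

**Corollary 3.1.** *Let $\phi$ be arbitrary, let $M>0$, and let $\sigma\ge2M$ be a scale of $\phi$.*

*(i) Let $\bar\mu$ be the projection of $\hat\mu_n$ on the ball of radius $M$. For all $\lambda^\star\in(0,1]$ and $\|\mu^\star\|\le M$,*
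$$\mathbb E\big[(\lambda^\star)^2\|\mu^\star\|^2\|\bar\mu-\mu^\star\|^2\big]\le C\sigma^4\frac dn,\qquad\mathbb E\big[\|\mu^\star\|^4(\hat\lambda_n-\lambda^\star)^2\big]\le C\sigma^4\frac{d^{2/3}}n.$$

*(ii) Let $\bar\mu$ be the projection of $\tilde\mu$ on $[-M,M]^d$. For all $\lambda^\star\in(0,1]$ and $\mu^\star\in[-M,M]^d$, both expectations are at most $C\sigma^4d^2/n$.*

Item (ii) improves (1.1) on the parameter set of [8]. It has no logarithm, no assumption on $\phi$ and no restriction on $\lambda^\star\|\mu^\star\|^2$.

## 4. Lower bounds

### 4.1. Local minimax risks

Matching lower bounds cannot hold for all laws. For instance, if $\xi_1=0$, one contaminated observation reveals $\mu^\star$. We use the following regularity condition, in which $M>0$ is fixed.

**Assumption $(\mathbf H_P)$.** *We have $\phi(x)=\prod_{j=1}^dp(x_j)$, where $p$ is a positive $\mathcal C^2$ density on $\mathbb R$ with*
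$$\int_{\mathbb R}\ \sup_{|t|\le M}\frac{p'(x-t)^2+p''(x-t)^2}{p(x)}\,dx<\infty.$$

The Gaussian, skew Gaussian, logistic and Student densities satisfy this condition for every $M$.

For $\ell\in(0,1]$ and $\rho\in(0,M]$, define
$$\Theta(\ell,\rho)=\{(\lambda,\mu):\ \ell/2\le\lambda\le\ell,\ \ \rho/2\le\|\mu\|\le\rho\}.$$

**Theorem 4.1.** *Assume $(\mathbf H_P)$. There is $c=c(p,M)>0$ such that, for all $n\ge3$, $d\ge1$, $\ell\in(0,1]$ and $\rho\in(0,M]$,*
$$\inf_{\hat\mu}\sup_{\Theta(\ell,\rho)}\mathbb E\|\hat\mu-\mu\|^2\ge c\min\Big\{\rho^2,\ \frac1{n\ell^2}\Big(d+\frac1{\rho^2}\Big)\Big\},\tag{4.1}$$
$$\inf_{\hat\lambda}\sup_{\Theta(\ell,\rho)}\mathbb E(\hat\lambda-\lambda)^2\ge c\min\Big\{\ell^2,\ \frac1{n\rho^4}\Big(1+\frac d{n\ell^2\rho^2}\Big)^2\Big\}.\tag{4.2}$$
*If $p$ has finite variance, the reverse inequalities hold with a constant $C(p,M)$.*

For fixed $\ell$ and $\rho$ and finite variance, uniformly consistent estimation is thus possible if and only if $d=o(n)$ for the shift, and if and only if $d=o(n^{3/2})$ for the proportion.

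The lower bounds remain valid when $\phi$ is convolved with any probability measure on $\mathbb R^d$, since the statistician could add that noise to the data. They therefore also cover many shapes with dependent coordinates and no moments.

### 4.2. Global minimax risks

**Corollary 4.1.** *Assume $(\mathbf H_P)$ and that $p$ has finite variance. Let $n\ge3$ and $d\ge1$. With suprema over $\lambda\in(0,1]$ and $\|\mu\|\le M$,*
$$\inf_{\hat\mu}\sup\mathbb E\big[\lambda^2\|\mu\|^2\|\hat\mu-\mu\|^2\big]\asymp1\wedge\frac dn,\qquad\inf_{\hat\lambda}\sup\mathbb E\big[\|\mu\|^4(\hat\lambda-\lambda)^2\big]\asymp1\wedge\frac{d^{2/3}}n.$$
*With suprema over $\lambda\in(0,1]$ and $\mu\in[-M,M]^d$, both quantities are of order $d^2/n$.*

## 5. Discussion

### 5.1. Where the exponent $2/3$ comes from

Put $s=n(\lambda^\star)^2r^2$. Step 1 finds a direction whose squared cosine with $\mu^\star$ is at least of order $s/(s+d)$. When $s\ll d$, this direction may be almost orthogonal to the shift. It is still useful, because projecting the data shortens the shift but leaves the proportion unchanged.

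The second bound in (1.2) is the one-dimensional rate $1/(nr^4)$, with $r^2$ replaced by $r^2s/(s+d)$. Inequality (4.2) shows that no other use of the data does better. On a ball, the worst case occurs at $r\asymp1$ and $\lambda^\star\asymp1\wedge(d^{1/3}/\sqrt n)$.

### 5.2. Related works on the methods

Empirical characteristic functions were used to estimate mixing proportions by Jin [12] and by Butucea and Vandekerkhove [3]. Learning a projection on part of the sample is standard for Gaussian mixtures; see [7]. Scores of Gaussian-smoothed densities were used for finite-sample location estimation in [9, 10]. Here they supply a weakly correlated direction without any moment assumption, and (2.3) combines all possible sizes of the shift without selecting one. The fact that a functional can be estimable when $n\ll d$ is known in other problems, such as spectrum estimation [13].

Our lower bound matches first moments, as in [8, 11], and also randomizes the direction of the shift. This produces two mixtures of product laws, both of which may be easy to distinguish from $\phi^{\otimes n}$. We compare them by replacing the observations one at a time with more informative ones, whose law is the same under both hypotheses. This is an approximate version of the argument that tensorizes the "less noisy" order of Körner and Marton [14]; see [16].

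### 5.3. What is not claimed

The upper bounds hold for every shape, but they need not be optimal for a particular irregular shape, or when $\|\mu^\star\|/\sigma\to\infty$. A scale may also grow with the dimension. For a product of Cauchy densities, the smallest scale has order $\sqrt d$, so our bounds for that shape match only in fixed dimension.

## 6. Proofs of the upper bounds

By rescaling, we take $\sigma=1$. We drop the stars and put $s=m\lambda^2r^2$, so that $s\le m$. Since $m\asymp n$, it suffices to prove the bounds with $m$ in place of $n$. We use the elementary inequalities
$$|\operatorname{sinc}x|\le e^{-c(1\wedge x^2)},\qquad1-\operatorname{sinc}x\asymp1\wedge x^2.\tag{6.1}$$

### 6.1. Choice of the frequencies

From now on, $D=\int|e^{\mathrm it\cdot\mu}-1|^2w(dt)$ with $w$ given by (2.3). It depends only on the first block.

**Lemma 6.1.** *We always have*
$$c\big(1\wedge(\|\mu\|^2/d)\big)\le D\le4r^2.\tag{6.2}$$
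*Moreover, for a numerical $c_0>0$, the event $\mathcal A=\{D\ge c_0r^2s/(s+d)\}$ satisfies $\mathbb P(\mathcal A^c)\le C/s$.*

*Proof.* The upper bound follows from $|e^{\mathrm it\cdot\mu}-1|\le2\wedge\|\mu\|$ on the unit ball.

By independence in (2.3), $D=2(1-\prod_l\operatorname{sinc}x_l)$, where the $x_l$ are the numbers $\mu_j/(2\sqrt d)$ and $2^{-k-2}u_k\cdot\mu$. So (6.1) gives
$$D\ge c\min\Big\{1,\ \frac{\|\mu\|^2}d+\sum_{k=0}^K4^{-k}(u_k\cdot\mu)^2\Big\}.$$
This proves (6.2). It also proves the second claim when $\|\mu\|\ge\sqrt d$.

Assume now that $\|\mu\|<\sqrt d$. Let $k$ be the least nonnegative integer with $\|\mu\|\le2^k$. Then $k\le K$ and $r/2\le2^{-k}\|\mu\|\le r$. With $v_0=\mu/\|\mu\|$, it remains to show that
$$(u_k\cdot v_0)^2\ge\frac{cs}{s+d}\qquad\text{with probability at least }1-\frac Cs.$$

*Moments of $h_k(X_1)$.* Write $\psi=\psi_k$, $Y=\xi/\tau_k+G$ and $a=\mu/\tau_k$. For $\Gamma=\exp(a\cdot G-\|a\|^2/2)$, the Gaussian change of measure gives
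$$\mathbb EF(Y+a)=\mathbb E[F(Y)\Gamma],\qquad\mathbb E|F(Y+a)|\le e^{\|a\|^2/2}\big(\mathbb EF(Y)^2\big)^{1/2}.\tag{6.3}$$
Formula (6.3) holds for any $k$. For our choice of $k$, we have $r/64\le\|a\|\le r/32$.

Since $\psi(Y)=\mathbb E[G\mid Y]$, we have $\mathbb E\psi(Y)=0$. For unit vectors $v$, Jensen's inequality gives
$$\mathbb E(v\cdot\psi(Y))^2\le1,\qquad\mathbb E(v\cdot\psi(Y))^4\le3,\qquad\mathbb E\|\psi(Y)\|^8\le Cd^4.$$
The law of $X_1/\tau_k+G$ is a mixture of the laws of $Y$ and $Y+a$. By (6.3) and Jensen's inequality again,
$$\mathbb E(v\cdot h_k(X_1))^2\le3,\qquad\mathbb E\|h_k(X_1)\|^4\le Cd^2.\tag{6.4}$$

*Mean of $h_k(X_1)$.* This mean is $\lambda\beta$, where $\beta=\mathbb E[\psi(Y)\Gamma]$. Let
$$J=\mathbb E[\psi(Y)G^\top]=\mathbb E[\psi(Y)\psi(Y)^\top]\preceq I_d.$$
We have $\mathbb E(\Gamma-1-a\cdot G)^2=e^{\|a\|^2}-1-\|a\|^2\le\|a\|^4$. Applying the Cauchy–Schwarz inequality in each direction gives $\|\beta-Ja\|\le\|a\|^2$. Moreover, by (2.1),
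$$v_0^\top Jv_0\ge\big|\mathbb E[(v_0\cdot\psi(Y))e^{\mathrm iv_0\cdot Y}]\big|^2=\big|\mathbb E[(v_0\cdot G)e^{\mathrm iv_0\cdot Y}]\big|^2=e^{-1}|\chi(v_0/\tau_k)|^2\ge\frac1{16}.$$
Hence $v_0\cdot\beta\ge\|a\|/16-\|a\|^2\ge2^{-11}r$ and $\|\beta\|\le2\|a\|\le r$.

*Fluctuations.* Write $S_k=\sqrt m\,\lambda\beta+N$, and let $\Sigma=\operatorname{Cov}h_k(X_1)\preceq3I_d$. Then $\mathbb E(v_0\cdot N)^2\le3$ and $\mathbb E\|N\|^2\le3d$. The diagonal and off-diagonal terms in the expansion of $\|N\|^2$ are uncorrelated, so (6.4) gives
$$\operatorname{Var}\|N\|^2\le\frac1m\mathbb E\|h_k(X_1)-\lambda\beta\|^4+2\operatorname{tr}\Sigma^2\le C\Big(\frac{d^2}m+d\Big).$$
By Chebyshev's inequality, both $|v_0\cdot N|\le2^{-12}\sqrt s$ and $\|N\|^2\le4d+s$ hold outside an event of probability at most
$$\frac Cs+C\,\frac{d^2/m+d}{(d+s)^2}\le\frac Cs.$$
When they hold, $v_0\cdot S_k\ge2^{-12}\sqrt s$ and $\|S_k\|^2\le8(s+d)$. This proves the claim. ∎

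### 6.2. Conditional risk bounds

Let $\mathbb E_1$ and $\mathbb P_1$ denote expectation and probability given the first block. Define
$$\eta=\|\hat z_2-z\|_{\mathbb L^2(w)},\qquad\mathcal E=\{\eta\le\lambda\sqrt D/2\},\qquad\mathcal L=\sum_{j=1}^d1\wedge(\tilde\mu_j-\mu_j)^2.$$
For each $t$ in the unit ball, $\hat z_b(t)+1$ is an average of $m$ independent variables of modulus at most $2$, with mean $z(t)+1$. So $\mathbb E|\hat z_b(t)-z(t)|^2\le4\delta^2$, and Hoeffding's inequality gives $\mathbb E|\hat z_b(t)-z(t)|^6\le C\delta^6$. Jensen's inequality and (2.2) then yield
$$\mathbb E_1\eta^2\le4\delta^2,\qquad\mathbb E_1\eta^6\le C\delta^6,\qquad\big|\hat A^{1/2}-\lambda\sqrt D\big|\le\eta.\tag{6.5}$$

**Lemma 6.2.** *We have $\mathbb P_1(\mathcal E^c)\le16/(m\lambda^2D)$, and*
$$\mathbb E_1(\hat\lambda_n-\lambda)^2\le\frac Cm+C\min\Big\{\lambda^2,\frac1{mD^2}\Big\},\tag{6.6}$$
$$\mathbb E_1[\mathcal L\mathbf 1_{\mathcal E}]\le\frac C{m\lambda^2}\Big[d+\frac1{D^2}\Big(\frac d{m\lambda^2}+(d\wedge\|\mu\|^2)\Big)\Big].\tag{6.7}$$

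*Proof.* The first claim is Markov's inequality.

*Proof of (6.6).* Put $\zeta=2\eta+\delta$. By (2.2), $|\hat B-\lambda D|\le\zeta$. Since $D\le4$, (6.5) gives $|\hat A-\lambda^2D|\le4\lambda\eta+\eta^2$. Therefore
$$|\hat A-\lambda\hat B|\le3\lambda\zeta+\eta^2.\tag{6.8}$$
Both $\hat B$ and $\zeta$ are at least $\delta$, so $(\lambda D)\vee\delta\le\hat B+\zeta\le2\hat B\zeta/\delta$. It follows that
$$|\hat\lambda_n-\lambda|\le|\tilde\lambda-\lambda|\le\frac{2\zeta(3\lambda\zeta+\zeta^2)}{\delta\,((\lambda D)\vee\delta)}.$$
By (6.5), the conditional second moment of the right side is at most
$$C\,\frac{\lambda^2\delta^2+\delta^4}{((\lambda D)\vee\delta)^2}.$$
This gives (6.6).

*Proof of (6.7).* On $\mathcal E$ we have $\hat A\ge\lambda^2D/4>0$ and $\eta\le\lambda$. Put $\kappa=\lambda/\tilde\lambda$. By (6.8), on this event,
$$|\kappa-1|=\frac{|\lambda\hat B-\hat A|}{\hat A}\le\frac{16\zeta}{\lambda D}.$$
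Hence
$$\mathbb E_1[(\kappa-1)^2\mathbf 1_{\mathcal E}]\le\frac C{m\lambda^2D^2}.\tag{6.9}$$

By (6.1), $\|g_x-g_y\|_*^2=2(1-\operatorname{sinc}(x-y))\asymp1\wedge(x-y)^2$. The definition of $\tilde\mu_j$ and the triangle inequality give
$$\|g_{\tilde\mu_j}-g_{\mu_j}\|_*\le\delta+2\big\|\hat z_3(\cdot\,e_j)/\tilde\lambda-g_{\mu_j}\big\|_*\le\delta+\frac{2\kappa}\lambda\big\|(\hat z_3-z)(\cdot\,e_j)\big\|_*+2|\kappa-1|\,\|g_{\mu_j}\|_*.$$
Square this inequality, sum over $j$, and integrate over the third block, which is independent of $\kappa$ and $\mathcal E$. On $\mathcal E$, we obtain
$$\mathbb E[\mathcal L\mid\text{first two blocks}]\le C\Big[(1+\kappa^2)\frac d{m\lambda^2}+(\kappa-1)^2(d\wedge\|\mu\|^2)\Big].$$
Now use $\kappa^2\le2+2(\kappa-1)^2$ and (6.9). ∎

### 6.3. Proof of Theorem 3.1

We must bound the risk by $C\big(d/(m\lambda^2)+1/s\big)$. The loss never exceeds $1$. When $\hat\mu_n=0$, it equals $r^2=s/(m\lambda^2)$.

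*Case $s\le d/16$.* By (6.2) and (6.5),
$$(m\hat A)^{1/2}\le2\sqrt s+\sqrt m\,\eta\le\sqrt d/2+\sqrt m\,\eta.$$
So $\mathbb P(m\hat A\ge d)\le16/d\le1/s$. The risk is at most $r^2+1/s\le d/(m\lambda^2)+1/s$.

*Case $s>d/16$.* On $\mathcal A$ we have $D\ge cr^2$. By Lemmas 6.1 and 6.2, the complement of $\mathcal A\cap\mathcal E$ has probability at most $C/s$.

On $\mathcal A\cap\mathcal E$ we have $m\hat A\ge cs$. If in addition $m\hat A<d$, then $s\le Cd$, and the loss is $r^2\le Cd/(m\lambda^2)$. Otherwise $\hat\mu_n=\tilde\mu$, and the loss is at most $\mathcal L$.

Finally, $d/(m\lambda^2)=dr^2/s\le16r^2$ and $d\wedge\|\mu\|^2\le r^2+dr^4$. So (6.7) gives
$$\mathbb E[\mathcal L\mathbf 1_{\mathcal A\cap\mathcal E}]\le\frac C{m\lambda^2}\Big(d+\frac{r^2+dr^4}{r^4}\Big)\le C\Big(\frac d{m\lambda^2}+\frac1s\Big).\qquad∎$$

### 6.4. Proof of Theorem 3.2

Take expectations in (6.6). The expectation of the minimum is at most $\lambda^2$. By Lemma 6.1, it is also at most
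$$\frac C{mr^4}\Big(1+\frac ds\Big)^2+\lambda^2\,\mathbb P(\mathcal A^c).$$
The last term is at most $C\lambda^2/s=C/(mr^2)$, so the first term absorbs it. ∎

### 6.5. Proof of Corollary 3.1

Here $M\le1/2$, and we may assume $\mu\ne0$.

*Item (i).* We have $r=\|\mu\|$ and $\|\bar\mu-\mu\|\le1\wedge\|\hat\mu_n-\mu\|$, so Theorem 3.1 gives the first bound. Theorem 3.2 gives
$$mr^4\,\mathbb E(\hat\lambda_n-\lambda)^2\le C+C\min\{s,(1+d/s)^2\}.$$
Considering the cases $s\le d^{2/3}$ and $s>d^{2/3}$ shows that the minimum is at most $4d^{2/3}$.

*Item (ii).* Now $\|\mu\|^2\le d$, so $D\ge c\|\mu\|^2/d$ by (6.2). The bound for $\hat\lambda_n$ follows from (6.6).

For the shift, we have $\|\bar\mu-\mu\|^2\le\mathcal L\le d$, which suffices when $m\lambda^2\|\mu\|^2\le d$. Otherwise $d/(m\lambda^2)\le\|\mu\|^2$, and Lemma 6.2 gives
$$\mathbb E\mathcal L\le d\,\mathbb P(\mathcal E^c)+\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]\le\frac{Cd^2}{m\lambda^2\|\mu\|^2}.\qquad∎$$

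## Appendix A. Technical results

Assumption $(\mathbf H_P)$ holds throughout the appendices. Put
$$L_t=\frac{p(\cdot-t)}p,\qquad\Lambda_\mu(x)=\frac{\phi(x-\mu)}{\phi(x)}=\prod_{j=1}^dL_{\mu_j}(x_j).$$
The subscripts $p$ and $\phi$ indicate norms and inner products in $\mathbb L^2(p)$ and $\mathbb L^2(\phi)$.

By dominated convergence, $t\mapsto L_t$ is a $\mathcal C^2$ map from $[-M,M]$ to $\mathbb L^2(p)$. In particular, $\|L_t-L_{t'}\|_p\le C|t-t'|$ and $\|L_t\|_p^2=1+\|L_t-1\|_p^2\le e^{Ct^2}$. Let $\mu$ and $\mu'$ lie in the ball of radius $M$ and differ in at most one coordinate. Taking products gives
$$\|\Lambda_\mu-1\|_\phi^2\le C\|\mu\|^2,\qquad\|\Lambda_\mu-\Lambda_{\mu'}\|_\phi^2\le C\|\mu-\mu'\|^2.\tag{A.1}$$

### A.1. Two families with the same first moment

Let $\mathbb U=\{-d^{-1/2},d^{-1/2}\}^d$, and let $\pi$ be the uniform law on $\mathbb U$. Fix $\ell\in(0,1]$, $\rho\in(0,M]$ and $\varepsilon\in(0,1]$. Set
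$$\lambda_0=\frac\ell2,\qquad\lambda_1=(1+\varepsilon)\frac\ell2,\qquad\rho_1=\frac\rho{1+\varepsilon}.$$
For $u\in\mathbb U$, define
$$q_{0,u}=f_{\lambda_0,\rho u},\qquad q_{1,u}=f_{\lambda_1,\rho_1u},\qquad\Delta_u=\frac{q_{1,u}-q_{0,u}}\phi.$$
Both parameters lie in $\Theta(\ell,\rho)$, and $\lambda_0\rho=\lambda_1\rho_1$.

**Lemma A.1.** *For all $u,v\in\mathbb U$,*
$$|\langle\Delta_u,\Delta_v\rangle_\phi|\le C\varepsilon^2\ell^2\rho^4\Big((u\cdot v)^2+\frac1d\Big).$$

*Proof.* Let $H(a,b)=\log\langle L_a,L_b\rangle_p$ on $[-M,M]^2$. The inner product is positive and continuous. So the derivatives $\partial_a^i\partial_b^jH$ with $i,j\le2$ exist, do not depend on the order of differentiation, and are bounded. Also $H(a,0)=H(0,b)=0$.

Put $\iota=\partial_a\partial_bH(0,0)$ and $\tilde H(a,b)=H(a,b)-\iota ab$. For $|a|,|b|\le h\le M$, we claim that
$$|\partial_a^i\partial_b^j\tilde H(a,b)|\le Ch^{3-i-j}\qquad(i,j\le2,\ \ i+j\le3).\tag{A.2}$$
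For $i+j=3$ this is boundedness. The derivatives of order two satisfy
$$\partial_a\partial_b\tilde H(0,0)=\partial_a^2\tilde H(a,0)=\partial_b^2\tilde H(0,b)=0.$$
Integrating $\partial_a^2\partial_b\tilde H$ and $\partial_a\partial_b^2\tilde H$ therefore bounds them by $Ch$. The cases $i+j\le1$ follow by integrating from the axes, where $\partial_a\tilde H(a,0)=\partial_b\tilde H(0,b)=\tilde H(a,0)=0$.

For $a,b\in[0,M]$, we have $\langle\Lambda_{au},\Lambda_{bv}\rangle_\phi=e^{F(a,b)}$, where
$$F(a,b)=\iota ab\,(u\cdot v)+\sum_{l=1}^d\tilde H(au_l,bv_l).$$
Apply (A.2) with $h=M/\sqrt d$. For the same indices $(i,j)$, it gives
$$|\partial_a^i\partial_b^jF|\le C\big(|u\cdot v|+d^{-1/2}\big).$$
In particular, $F$ is bounded. Furthermore, $|\partial_a^2\partial_b^2F|\le C\sum_lu_l^2v_l^2=C/d$.

Now $e^{-F}\partial_a^2\partial_b^2e^F$ is the sum of $\partial_a^2\partial_b^2F$ and finitely many products of at least two derivatives of lower order. Therefore
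$$\big|\langle\partial_a^2\Lambda_{au},\partial_b^2\Lambda_{bv}\rangle_\phi\big|=\big|\partial_a^2\partial_b^2e^F\big|\le C\big((u\cdot v)^2+1/d\big).\tag{A.3}$$

Finally, since $\lambda_0\rho=\lambda_1\rho_1=\ell\rho/2$,
$$\Delta_u=\frac{\ell\rho}2\Big(\frac{\Lambda_{\rho_1u}-1}{\rho_1}-\frac{\Lambda_{\rho u}-1}\rho\Big)=-\frac{\ell\rho}2\int_{\rho_1}^\rho\frac1{t^2}\int_0^ta\,\partial_a^2\Lambda_{au}\,da\,dt.$$
The total weight in this integral is $\ell\rho(\rho-\rho_1)/4\le\varepsilon\ell\rho^2/4$. The lemma follows from (A.3). ∎

### A.2. An approximate triangle inequality

**Lemma A.2.** *There is a numerical $C$ such that all positive densities $f,f',q$ satisfy*
$$\mathrm{KL}(f',q)\le2\,\mathrm{KL}(f,q)+C\int\frac{(f'-f)^2}q.$$

*Proof.* Let $\varphi(x)=x\log x-x+1$, so that $\mathrm{KL}(f,q)=\int\varphi(f/q)\,q$. Choose $x_0\in(0,1)$ with $\varphi(x_0)=3/4$, and set $T(x)=\varphi(x\vee x_0)^{1/2}$. Then $T^2\le\varphi\le\frac43T^2$ on $(0,\infty)$.

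The function $T$ is Lipschitz, because $|\log x|/\sqrt{\varphi(x)}$ is bounded on $(x_0,\infty)\setminus\{1\}$. Using $(a+b)^2\le\frac32a^2+3b^2$, we get
$$\varphi(y)\le\tfrac43\big(T(x)+C|y-x|\big)^2\le2\varphi(x)+C(y-x)^2.$$
Take $x=f/q$ and $y=f'/q$, and integrate against $q$. ∎

### A.3. Overlap of two draws from a posterior

**Lemma A.3.** *Let $u\sim\pi$. Given $u$, let $W$ consist of at most $n$ independent observations with densities $f_{\alpha_i,a_iu}$, where $\alpha_i\in(0,\ell]$ and $a_i\in(0,\rho]$ are fixed. Let $\nu_W$ be the law of $u$ given $W$, and put $s=n\ell^2\rho^2$. Then*
$$\mathbb E\iint(v\cdot v')^2\,\nu_W(dv)\,\nu_W(dv')\le C\Big(\frac1d+\frac{s^2}{d^2}\Big).$$

*Proof.* We first bound the overlap under an arbitrary law $\nu$ on $\mathbb U$. The matrix $\Xi=\int vv^\top\nu(dv)-I_d/d$ has zero diagonal, so
$$\iint(v\cdot v')^2\,d\nu\,d\nu=\frac1d+\|\Xi\|_F^2.$$
If $\Xi\ne0$, put $R(v)=d\,v^\top\Xi v/\|\Xi\|_F$. Under $\pi$, this is a polynomial of degree two in independent signs, with second moment $2$.

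For such polynomials, Bonami's inequality [15, Theorem 9.21] states that $\|R\|_{\mathbb L^j(\pi)}\le(j-1)\|R\|_{\mathbb L^2(\pi)}$ for $j\ge2$. Since $j^j/j!\le e^j$,
$$\int e^{R/8}d\pi\le\sum_{j\ge0}\Big(\frac{\sqrt2\,e}8\Big)^j\le2.$$
The entropy inequality $\int g\,d\nu\le\mathrm{KL}(\nu,\pi)+\log\int e^gd\pi$ now gives
$$d\,\|\Xi\|_F=\int R\,d\nu\le8\big(\mathrm{KL}(\nu,\pi)+\log2\big).\tag{A.4}$$

It remains to bound the second moment of $\mathcal K=\mathrm{KL}(\nu_W,\pi)$. Let $\Pi_u(W)$ be the likelihood ratio of $W$ given $u$ with respect to independent draws from $\phi$, and put $\bar\Pi=\int\Pi_v\,\pi(dv)$. Under the joint law of $(u,W)$,
$$\mathcal K=\mathbb E[\log(\Pi_u/\bar\Pi)\mid W],\qquad\mathbb E[1/\bar\Pi]=1.$$
By (A.1),
$$\mathbb E\,\Pi_u=\int\prod_i\big(1+\alpha_i^2\|\Lambda_{a_iv}-1\|_\phi^2\big)\,\pi(dv)\le e^{Cs}.$$
The Jensen and Cauchy–Schwarz inequalities give
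$$\mathbb Ee^{\mathcal K/2}\le\mathbb E\big[(\Pi_u/\bar\Pi)^{1/2}\big]\le e^{Cs/2}.$$
Hence $\mathbb P(\mathcal K>Cs+x)\le e^{-x/2}$ for $x>0$, and $\mathbb E\mathcal K^2\le C(1+s)^2$. Together with (A.4), this proves the lemma. ∎

## Appendix B. Proofs of the lower bounds

We use the inequality $\mathrm{KL}(f,q)\le\int(f-q)^2/q$ and two standard tools [17, Chapter 2].

- *Le Cam's method.* Suppose a parameter equals $a_0$ on the support of one prior and $a_1$ on the support of another. If the two induced laws of the sample have divergence at most $1/2$, the minimax quadratic risk is at least $\|a_1-a_0\|^2/16$.
- *Assouad's lemma.* Suppose the parameter ranges over the vertices of a $k$-dimensional cube of side $\gamma$. If the laws of the sample at neighboring vertices have divergence at most $1/2$, the minimax quadratic risk is at least $k\gamma^2/16$.

### B.1. Replacing one observation at a time

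We keep the notation of Section A.1, and put $s=n\ell^2\rho^2$.

**Proposition B.1.** *Let $P=\int q_{1,u}^{\otimes n}\,\pi(du)$ and $Q=\int q_{0,u}^{\otimes n}\,\pi(du)$. Then*
$$\mathrm{KL}(P,Q)\le C\varepsilon^2s\rho^2\min\Big\{1,\ \frac1d+\frac{s^2}{d^2}\Big\}.$$

*Proof.* Since $q_{0,u}\ge\phi/2$, Lemma A.1 gives
$$n\,\mathrm{KL}(q_{1,u},q_{0,u})\le2n\|\Delta_u\|_\phi^2\le C\varepsilon^2s\rho^2.\tag{B.1}$$
Joint convexity of the divergence yields the first bound in the minimum.

For the second bound, introduce $q_{2,u}=f_{\ell,\rho u}$. Its proportion is $2\lambda_0$, so
$$q_{0,u}=\tfrac12\phi+\tfrac12q_{2,u}.\tag{B.2}$$
For $0\le k\le n$, define
$$P_k=\int q_{1,u}^{\otimes k}\otimes q_{2,u}^{\otimes(n-k)}\,\pi(du),\qquad Q_k=\int q_{0,u}^{\otimes k}\otimes q_{2,u}^{\otimes(n-k)}\,\pi(du).$$
Then $P_0=Q_0$, $P_n=P$ and $Q_n=Q$. Each $\mathrm{KL}(P_k,Q_k)$ is finite, by (B.1) and convexity.

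Fix $k\ge1$, and let $W$ collect all the observations except the $k$-th. The pair $(u,W)$ has the same law in the models defining $P_k$ and $P_{k-1}$. Let $\nu=\nu_W$ be the corresponding posterior of $u$. Likewise, let $\nu'=\nu'_W$ be the common posterior for $Q_k$ and $Q_{k-1}$. Write $q_{j,\nu}=\int q_{j,u}\,\nu(du)$.

Apply the chain rule to both divergences, conditioning on $W$. The terms for the marginal laws of $W$ cancel, and
$$\mathrm{KL}(P_k,Q_k)-\mathrm{KL}(P_{k-1},Q_{k-1})=\mathbb E_{P_k}\big[\mathrm{KL}(q_{1,\nu},q_{0,\nu'})-\mathrm{KL}(q_{2,\nu},q_{2,\nu'})\big].\tag{B.3}$$

Lemma A.2 and the inequality $q_{0,\nu'}\ge\phi/2$ give
$$\mathrm{KL}(q_{1,\nu},q_{0,\nu'})\le2\,\mathrm{KL}(q_{0,\nu},q_{0,\nu'})+C\Big\|\int\Delta_u\,\nu(du)\Big\|_\phi^2.$$
By (B.2) and joint convexity,
$$2\,\mathrm{KL}(q_{0,\nu},q_{0,\nu'})\le\mathrm{KL}(q_{2,\nu},q_{2,\nu'}).$$
So the terms involving $\nu'$ drop out of (B.3). By Lemmas A.1 and A.3, the increment (B.3) is at most
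$$C\,\mathbb E_{P_k}\iint\langle\Delta_u,\Delta_v\rangle_\phi\,\nu(du)\,\nu(dv)\le C\varepsilon^2\ell^2\rho^4\Big(\frac1d+\frac{s^2}{d^2}\Big).$$
Summing over $k=1,\dots,n$ completes the proof. ∎

### B.2. Proof of Theorem 4.1

*Proof of (4.1).* Fix $u\in\mathbb U$, and take $\varepsilon^2=c_1\min\{1,1/(s\rho^2)\}$ with $c_1\le1$ small. By (B.1), the laws $q_{1,u}^{\otimes n}$ and $q_{0,u}^{\otimes n}$ have divergence at most $1/2$. Their shifts are at distance at least $\varepsilon\rho/2$. Le Cam's method gives the lower bound
$$c\min\Big\{\rho^2,\frac1{n\ell^2\rho^2}\Big\}.$$
This proves (4.1) for $d=1$, because $1\le M^2/\rho^2$.

For $d\ge2$, take $\lambda=\ell/2$ and
$$\mu=(\rho/2,\gamma\omega_2,\dots,\gamma\omega_d),\qquad\omega_j\in\{0,1\},\qquad\gamma^2=c_2\min\Big\{\frac{\rho^2}d,\frac1{n\ell^2}\Big\}.$$
For $c_2\le3/4$, these parameters lie in $\Theta(\ell,\rho)$. Their densities are at least $\phi/2$. By (A.1), the laws of the sample at neighboring vertices have divergence at most $Cn\ell^2\gamma^2$, which is at most $1/2$ for small $c_2$. Assouad's lemma gives the lower bound $c\min\{\rho^2,d/(n\ell^2)\}$. The larger of the two lower bounds yields (4.1).

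*Proof of (4.2).* Take
$$\varepsilon^2=c_3\min\Big\{1,\ \frac{(1+d/s)^2}{s\rho^2}\Big\},\qquad c_3\le1.$$
If $s\ge d$, then $\varepsilon^2s\rho^2\le4c_3$. If $s<d$, then
$$\frac{\varepsilon^2s\rho^2}d\le c_3M^2,\qquad\varepsilon^2s\rho^2\,\frac{s^2}{d^2}\le c_3\Big(1+\frac sd\Big)^2\le4c_3.$$
In both cases, Proposition B.1 gives $\mathrm{KL}(P,Q)\le1/2$ for small $c_3$. The two proportions differ by $\varepsilon\ell/2$. Le Cam's method gives the lower bound $\varepsilon^2\ell^2/64$, which is (4.2).

*Reverse inequalities.* Let $\sigma$ be the larger of $2M$ and the standard deviation of $p$. It is a scale of $\phi$ in every dimension. On $\Theta(\ell,\rho)$ we have $r\asymp\rho$ and $\lambda\asymp\ell$.

Theorem 3.1, followed by projection on the ball of radius $M$, bounds the minimax risk by a constant times the second term in (4.1). Theorem 3.2 does the same for (4.2), since $1/n\le M^4/(n\rho^4)$. The constant estimator $0$ gives the first term in each minimum. ∎

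### B.3. Proof of Corollary 4.1

The upper bounds follow from Corollary 3.1 with the scale chosen above, and from the boundedness of both losses on the ball.

*Ball.* For the shift, apply (4.1) with $\ell=1$ and $\rho=M$. For the proportion, apply (4.2) with $\rho=M$ and $\ell^2=1\wedge(d^{2/3}/n)$. Then $n\ell^2\le d^{2/3}$, so the second term in (4.2) is at least $cd^{2/3}/n\ge c\ell^2$. In both cases, the weight in the loss is bounded below on $\Theta(\ell,\rho)$.

*Cube, proportion.* Take $\mu=(M,\dots,M)$ and $\lambda\in\{\frac12,\frac12+\frac1{4\sqrt n}\}$. By data processing, the divergence between the two laws of the sample is at most that between the two laws of $(Z_i)_{i\le n}$, which is at most $1/2$. Le Cam's method gives a weighted risk of at least $cM^4d^2/n$.

*Cube, shift.* Take $\lambda=1/2$ and $\mu_j=M/2+\gamma\omega_j$, with $\omega\in\{0,1\}^d$ and $\gamma=c_4/\sqrt n\le M/2$. By convexity and translation invariance, the laws of the sample at neighboring vertices have divergence at most $n\|L_{\pm\gamma}-1\|_p^2$. This is at most $1/2$ for small $c_4$. Assouad's lemma gives a quadratic risk of at least $cd/n$. The weight $\lambda^2\|\mu\|^2$ is at least $M^2d/16$, so the weighted risk is at least $cd^2/n$. ∎
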